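# A Linearly Convergent Incremental Method with Nearly Linear Memory for Distributed Nonlinearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by data that can be visited only one block at a time, we study a nonsmooth convex finite sum in $n$ variables whose terms and constraints are spread over a cycle of agents. Incremental gradient methods need only $O(n)$ memory for such problems, but they converge sublinearly. Known linearly convergent methods either store an $n\times n$ matrix or take a number of cycles polynomial in the number of terms and constraints. We avoid both costs for quadratic and absolute-value objective terms under any number of linear, convex quadratic, and second-order cone constraints. Our randomized method brings both suboptimality and infeasibility below $\varepsilon$ in $n^{3/2}\log(1/\varepsilon)$ cycles with $n$ bits of total memory, both up to logarithmic factors. The agents retain nothing between visits, no constraint qualification is assumed, and the bounds hold in finite precision.

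## I. Introduction

We study the following problem over a cycle of $m$ agents:

$$
\begin{aligned}
\text{minimize}\quad & f(x)\triangleq\textstyle\sum_{i=1}^m f_i(x)\\
\text{subject to}\quad & h_i(x)\le0,\quad A_ix=b_i\quad\text{for all } i\in[m],\\
& x^{(l)}\ge0\ \text{ for all } l\in J,\qquad x\in X\subseteq\mathbb R^n.
\end{aligned}\tag{P}
$$

The functions $f_i$ and $h_i$ are convex, and only agent $i$ can read $(f_i,h_i,A_i,b_i)$. Incremental methods [1] pass one iterate around the cycle. Kaushik and Yousefian [2] removed their projections onto the constraints by regularizing an infeasibility measure with the objective. Their method, aIR-IG, uses $O(n)$ memory and no constraint qualification, and its stated rates give accuracy $\varepsilon$ after $O(\varepsilon^{-4})$ cycles. Level-set methods [3] reduce this to about $\varepsilon^{-2}$.

Linear rates are available with more memory. Cutting-plane methods [4], [5] take about $n\log(1/\varepsilon)$ cycles and store about $n^2$ numbers. For linear programs (LPs), streaming versions of Clarkson's algorithm [6] and of the Lee–Sidford interior-point method [7], [8] also use at least quadratic memory. Memory of order $n^{3/2}$ was recently obtained for minimum-cost flow [9].

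**Table I.** Cyclic schemes for (P) with $p$ terms and constraints. Logarithmic factors in $n$, $p$, and $1/\varepsilon$ are omitted.

| Reference | Scheme | Problem class | Cycles | Memory |
|---|---|---|---|---|
| [2] | aIR-IG | Lipschitz convex | $\varepsilon^{-4}$ | $n$ |
| [3] | level set | Lipschitz convex | $\varepsilon^{-2}$ | $n$ |
| [4], [5] | cutting planes | Lipschitz convex | $n$ | $n^2$ |
| [8] | Lee–Sidford barrier | LP | $\sqrt n$ | $n^2$ |
| folklore | log barrier, conjugate gradients | second-order cone | $n\sqrt p$ | $n$ exact reals |
| **This work** | Algorithm 1 | second-order cone | $n^{3/2}$ | $n$ bits |

**Existing gap.** To our knowledge, no published method combines a linear rate, nearly linear memory, and polylogarithmic dependence on $p$, even for dense LPs. Some structure is needed: with only a separation oracle, nearly linear memory forces polynomially many queries in $1/\varepsilon$ [10]. For explicit constraints, three obstacles remain.

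First, the $\sqrt n$ iteration bound of [7] is for linear constraints. For quadratic constraints, the standard and hybrid volumetric barriers give $\sqrt p$ and $(np)^{1/4}$ [11], [12], and the universal barrier [11] requires volume computations. Second, weighted interior-point methods keep a weight for each constraint. Third, conjugate gradients lose finite termination under rounding [13], while the linear-space solver of [14] takes about $n^2$ matrix–vector products.

**Main contributions.** Theorem 1 establishes the last row of Table I by removing these obstacles.

(i) We construct a weighted central path that is followed in about $\sqrt n$ steps per digit of accuracy, for any number of second-order cones of any dimension. The leverage-score weights, the mixed norm, and the trigonometric smoothing come from [7]. The new device is to give each cone three weights at separated scales.

(ii) We represent all the weights by polylogarithmically many vectors, from which each agent recomputes its own. Sketching leverage scores is due to [15], sketching their differences to [5], and refreshing them at several time scales to [16]. Here the estimates are blended over dyadic time blocks, so that old blocks can be erased.

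(iii) We solve each linear system in $O(n)$ cycles with short integers. We use Dixon's lifting [17] and, as in [14], process the digits without storing them. A small shift makes the matrix congruent to the identity, so each digit costs one product. The shift is elementary and may have been noticed elsewhere.

**Outline.** Section II gives the assumptions, the algorithm, and two tools. Section III contains the analysis. Section IV treats support vector machines, and Section V concludes.

**Notation and preliminary definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $H\succeq0$ and a vector $w\ge0$, let $\|\xi\|_H^2=\xi^TH\xi$ and $\|\Delta\|_w^2=\sum_jw_j\Delta_j^2$. Scalar functions act on vectors entrywise. The notation $\tilde O$ hides fixed powers of $\log(npL)$, where $L$ is the precision defined below.

## II. Algorithm Outline

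One message, the *token*, travels around the cycle. The agent holding it may read its own data and rewrite the token, and it remembers nothing afterwards. *Memory* means the number of bits in the token and in the active agent's scratch space. Agent 1 does the common bookkeeping, and a counter in the token gives each data row a fixed index. Fix $\varepsilon\in(0,1]$.

**Assumption 1** (Structure of problem (P)).

(a) Each $f_i$ is $\frac12\|M_ix\|^2+e_i^Tx$ plus any number of terms $|a^Tx+a_0|$. The sum of all the quantities $\|M_i\|^2$, $\|e_i\|$, $\|a\|$, and $|a_0|$ is at most $1$.

(b) Each $h_i$ is a maximum of any number of *cone functions* $\|Bx+b\|+c^Tx+c_0$, where $\|B\|,\|b\|,\|c\|,|c_0|\le1$, and $b=0$ if $B=0$. The rows of $[A_i,b_i]$ have norm at most $1$.

(c) The set $X$ is the unit ball, and (P) is feasible with optimal value $f^*$.

(d) All data are multiples of $2^{-L}$, and $2^L$ is at least $n/\varepsilon$ times the total number of data rows.

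The norm bounds only fix the scaling. Convex quadratic constraints are included, since $\|Bx\|^2\le e(x)$ with $e$ affine is equivalent to $\|(2Bx,e(x)-1)\|\le e(x)+1$.

Let $\phi(x)$ be the maximum of the following cone functions: those in the $h_i$, the entries of $\pm(A_ix-b_i)$, the functions $-x^{(l)}$ for $l\in J$, the function $\|x\|-1$, and $0$. Following [2], we regularize infeasibility by the objective. Put $\eta=\varepsilon/20$, $z=(x,\zeta)$, $\Omega=\{z:\zeta>\phi(x)\}$, and

$$F(z)=\zeta+\eta f(x)=F_0(z)+\tfrac\pi2\textstyle\sum_j|r_j(z)|,$$

where $F_0$ is a convex quadratic and the $r_j$ are nonconstant affine functions. On $\overline\Omega$ we have $\zeta\ge0$ and $f^*-f(x)\le1+\|x\|\le2+\zeta$. Hence

$$z\in\overline\Omega,\quad F(z)\le\eta f^*+\eta^2\quad\Longrightarrow\quad f(x)\le f^*+\eta,\quad\phi(x)\le\zeta\le3\eta.\tag{1}$$

In particular, $F$ has a minimizer $z^*$ on $\overline\Omega$, with $F(z^*)\le\eta f^*$ and $\|z^*\|\le2$.

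**Definition 1** (Pieces). For each cone function put

$$y=Bx+b,\qquad v=\zeta-c^Tx-c_0,\qquad\hat B=[B,0]-y\nabla v^T/v.$$

Each $r_j$ gives one *piece* of type 0. Each cone function gives one piece of type 1 and, if $B\neq0$, one piece of each of types 2 and 3. Let $p$ be the number of pieces. Given weights $w=e^u\in\mathbb R^p$ and a parameter $t=e^\tau$, piece $j$ has a slack $s_j$ and a matrix $D_j$:

| Type | $s_j$ | $D_j$ |
|---|---|---|
| 0 | $(r_j^2+w_j^2/t^2)^{1/2}$ | $\nabla r_j^T$ |
| 1 | $v$ | $\kappa^2\nabla v^T$ |
| 2 | $(v^2-\Vert y\Vert^2)^{1/2}$ | $\kappa\hat B$ |
| 3 | $v-\Vert y\Vert^2/v$ | $\nabla s_j^T$ |

When one cone is under discussion, the subscripts $1,2,3$ denote its pieces. The parameters are

$$\alpha=1/\ln(3np),\qquad\kappa=\kappa_0/\alpha,\qquad\lambda=\kappa^{10}n,\qquad\gamma=\kappa^{-7}\lambda^{-1/2},$$

where $\kappa_0$ is a sufficiently large absolute constant. Implied constants do not depend on $\kappa_0$, except in precision and resource bounds.

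Let $z^0=(0,4)$ and $\psi(a)=a\arctan a-\frac12\ln(1+a^2)$, so that $\psi'=\arctan$. Define

$$\Phi(z;u,\tau)=\tfrac\lambda2\|z-z^0\|^2+tF_0(z)+\sum_{\text{type }0}w_j\psi(tr_j/w_j)-\sum_{\text{types }1,2,3}w_j\ln s_j .$$

The slacks of types 1–3 are positive and concave on $\Omega$. Thus $\Phi$ is smooth and strongly convex, and it tends to infinity at the boundary. Its minimizer, the *center* $z(u,\tau)$, depends smoothly on $(u,\tau)$.

**Definition 2** (Scores). At the center, put $g_j=w_j^{1-\alpha}/s_j^2$. Let $C$ be the matrix formed by stacking $\sqrt\lambda I$ and all the blocks $\sqrt{g_j}D_j$. Put $G=C^TC$ and $P=CG^{-1}C^T$, and let $P_j$ be the block row of $P$ belonging to piece $j$. The *score* of this piece is

$$\sigma_j(u,\tau)=\|P_j\|_F^2=g_j\|D_jG^{-1/2}\|_F^2 .$$

The pair $(u,\tau)$ is *balanced* if $\|\ln(1/p+\sigma)-u\|_\infty\le1/\kappa$.

We keep the pair balanced using estimated scores. An independent estimate at each iteration would move the weights too far, so we estimate increments instead.

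Let $\tau_k=-\ln p+k\gamma$, and let $N$ be the first index with $e^{\tau_N}\ge\kappa\lambda/\eta^2$. Then $N=\tilde O(\sqrt nL)$. Let $\Lambda$ be the least integer with $2^\Lambda>N$. A *block* of level $l$ is an interval $I=[I^-,I^+]=[i2^l,(i+1)2^l]$ with integer $i\ge0$. Its parent is the block of level $l+1$ that contains it. Define

$$\bar c_I(k)=\min\Big\{1,\max\Big\{0,\frac{k+1-I^+}{|I|}\Big\}\Big\},\qquad c_I=\bar c_I-\bar c_{\mathrm{parent}(I)} .$$

Then

$$|c_I|\le1,\qquad|c_I(k)-c_I(k-1)|\le1/|I|,\qquad c_I(k)=0\ \text{ unless }I^+\le k<I^++3|I|.\tag{2}$$

Each block of level below $\Lambda$ has an independent random matrix $\Xi_I$, given by Lemma 1 with $\delta=\kappa^{-8}/\Lambda$. One more such matrix, $\Xi_\emptyset$, is used at time $0$. At both endpoints $k$ of $I$, the token records the computed center $\hat z_k$ and a *sketch* $Y_I(k)\approx G^{-1}C^T\Xi_I$. From these records and its own data, the owner of piece $j$ can evaluate

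$$Z_{I,j}(k)=\ln\|D_j(\hat z_k)Y_I(k)\|_F^2,\qquad\tilde\rho_j(k)=Z_{\emptyset,j}(0)+\sum_Ic_I(k)\big(Z_{I,j}(I^+)-Z_{I,j}(I^-)\big).$$

The weights are *defined* by $u_{0,j}=-\ln p$ and the exact recursion

$$u_{k+1,j}=\tfrac12u_{k,j}+\tfrac12\ln\big(1/p+\hat g_{k,j}\,e^{\tilde\rho_j(k)}\big),\tag{3}$$

where $\hat g_{k,j}$ is $g_j$ evaluated at $(\hat z_k,u_{k,j},\tau_k)$.

**Remark 1** (The weights are not stored). For fixed records, $\partial\ln\hat g_{k,j}/\partial u_{k,j}\in[-1-\alpha,1-\alpha]$. Hence (3) is a scalar contraction with factor $1-\alpha/2$. An agent therefore recovers a weight to any prescribed accuracy $2^{-O(L)}$ by replaying the last $R=O(L/\alpha)$ steps of (3) from the value $-\ln p$.

**Algorithm 1** (Incremental path following with replayed weights)

1. Set $\hat z_{-1}=z^0$.
2. For $k=0,\dots,N$:
   - Obtain $\hat z_k$ by $O(\log L)$ Newton steps on $\Phi(\cdot\,;u_k,\tau_k)$ from $\hat z_{k-1}$.
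   - Compute $Y_I(k)$ for each block of level below $\Lambda$ with endpoint $k$. If $k=0$, also compute $Y_\emptyset(0)$.
   - Erase the blocks with $I^++3|I|<k-R$. Keep only the last $R+1$ centers and those attached to a remaining sketch.
3. Return $\bar x=(1-4\eta)\hat x_N$, where $\hat z_N=(\hat x_N,\hat\zeta_N)$.

The next two lemmas supply the random matrices and the linear solver.

**Lemma 1** (Sketches). *Let $\delta\in(0,1)$, and let $\omega\ge2$ be even. Let $\Xi$ have $q=\Theta(\omega/\delta^2)$ columns, with a sufficiently large constant, and $2\omega$-wise independent uniform entries $\pm q^{-1/2}$. Fix a space of matrices of dimension at most two. With probability at least $1-3\cdot2^{-\omega}$, every $V$ in that space satisfies*

$$\big|\|V\Xi\|_F^2-\|V\|_F^2\big|\le\delta\|V\|_F^2.\tag{4}$$

*Proof.* For a unit row vector $V$ and independent signs, the Hanson–Wright inequality [18] gives $(\mathbb E(\|V\Xi\|^2-1)^\omega)^{1/\omega}=O(\sqrt{\omega/q})$. This moment is the same under $2\omega$-wise independence. Minkowski's inequality extends the bound to matrices with $\|V\|_F=1$. By Markov's inequality, the deviation exceeds $\delta/3$ with probability at most $2^{-\omega}$. Apply this to an orthonormal basis $V_1,V_2$ and to $(V_1+V_2)/\sqrt2$. The quadratic form in (4) then has diagonal entries at most $\delta/3$ and off-diagonal entry at most $2\delta/3$ in absolute value. ∎

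The entries of $\Xi$ can be generated from a seed of $O(\omega L)$ bits by evaluating a random polynomial over a binary field.

**Lemma 2** (Linear systems). *Let $K\in\mathbb Z^{d\times d}$ be symmetric positive semidefinite, and let $g\in\mathbb Z^d$. Let $Q\ge\max\{4d,\|K\|,\|g\|\}$ be a power of two. Then $y=(I+QK)^{-1}g$ can be computed within $Q^{-3}$ in each coordinate using $O(\omega d\log Q)$ bits and at most $9d+5$ products of $K$ with integer vectors bounded by $Q$. The failure probability is at most $3d\,2^{-\omega}\log_2Q$. On success, the output is a deterministic function of the input.*

*Proof.* Put $M=I+QK$. Then $\det M\equiv1\pmod Q$, $\det M\le Q^{3d}$, and $\|y\|\le Q$. Given a positive integer $D=\sum_iD_iQ^i$ written in base $Q$, set $e_0=0$ and

$$y_i=(e_i+D_ig)\bmod Q,\qquad e_{i+1}=(e_i+D_ig-y_i)/Q-Ky_i,$$

with residues in $(-Q/2,Q/2]$. By induction, $\|e_i\|_\infty\le Q^3$ and

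$$\Big(\sum_{i<k}D_iQ^i\Big)g=MY_k+Q^ke_k,\qquad\text{where }Y_k=\sum_{i<k}Q^iy_i.\tag{5}$$

We run this recursion twice, and we never store $Y_k$.

*First run.* Take $D=1$ and $k=6d+3$. Accumulate the scalars $c^TY_k$ for $\omega$ independent uniform vectors $c\in\{0,1\}^d$. Write $c^Ty=a/b$ in lowest terms with $b>0$. Then $b$ divides $\det M$ and $|a|\le Q^{3d+2}$. Since $\det M$ is coprime to $Q$, (5) gives $b\,c^TY_k\equiv a\pmod{Q^k}$. The modulus exceeds twice the product of the bounds on $|a|$ and $b$. Under this condition the extended Euclidean algorithm recovers $a/b$ [19], using $O(d\log Q)$ bits.

Let $D$ be the least common multiple of the recovered denominators, and let $D^*$ be the least common denominator of $y$. For each prime dividing $D^*$, the vector $D^*y$ is nonzero modulo that prime. With probability at least $1/2$, so is $c^TD^*y$, and then $b$ contains the full power of that prime. There are at most $3d\log_2Q$ such primes. Thus $D=D^*$ except with the stated probability.

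*Second run.* Use this $D$, and stop at the first $k$ with $Q^k>3DQ$. Then $k\le3d+2$. By (5), the integer vectors $Y_k$ and $Dy$ are congruent modulo $Q^k$. Since $\|Y_k\|_\infty\le\frac23Q^k$ and $\|Dy\|_\infty<\frac13Q^k$, they are equal. Therefore $y=\sum_{i<k}(Q^i/D)y_i$. Each coefficient is at most $3Q$. Round it to a multiple of $Q^{-6}$, and add the terms as they are produced. ∎

## III. Convergence Analysis

For a direction $\xi$, put $\ell_j(\xi)=\nabla r_j^T\xi/s_j$ and $\theta_j=r_j/s_j$ for type 0. For the other types, put $\ell_j(\xi)=\nabla s_j^T\xi/s_j$ and $\theta_j=1$. For a cone with $B\ne0$, put $\beta(\xi)=\|\hat B\xi\|/s_2$. Direct calculation gives the following identities, where primes denote values at $z+\xi$ and $\chi$ is any direction:

$$v'=v(1+\ell_1(\xi)),\qquad s_3'=s_3(1+\ell_3(\xi))-\frac{\|\hat B\xi\|^2}{v'},\qquad\hat B'\chi=\hat B\chi-\frac v{v'}\ell_1(\chi)\hat B\xi.\tag{6}$$

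Thus $\nabla^2s_3=-\frac2v\hat B^T\hat B$. Also $s_2^2=s_1s_3$, so $\ell_2=(\ell_1+\ell_3)/2$. The Hessian $H=\nabla^2\Phi$ satisfies

$$\|\xi\|_H^2=\lambda\|\xi\|^2+t\|\xi\|^2_{\nabla^2F_0}+\sum_{\text{type }0}w_j\ell_j^2+\sum_{\text{cones}}\Big[\big(w_1+\tfrac{w_2}2\big)\ell_1^2+\big(w_3+\tfrac{w_2}2\big)\big(\ell_3^2+2\beta^2\big)\Big],\tag{7}$$

with $w_2=w_3=0$ when $B=0$. In particular,

$$\|\xi\|_H^2\ge\lambda\|\xi\|^2+\sum_jw_j\ell_j(\xi)^2+\sum_{\text{cones}}(w_2+w_3)\beta(\xi)^2.\tag{8}$$

**Lemma 3** (Bounds at the center). *At the center $z$ of a balanced pair:*

*(a) $\sigma_j\le2w_j$, $w_j^{\pm\alpha}\le e$, and $\sum_jw_j=O(n)$.*

*(b) $\|z-z^0\|=O(1)$, $F(z)-F(z^*)=O(\lambda/t)$, and $1/s_j=O(p(t+\lambda))$.*

*(c) $\|D_jG^{-1/2}\|_F=O(s_j)$ and $|\ell_j(\xi)|=O(\kappa^2)\|\xi\|_H$. For each cone, $|\ell_1(\xi)|+\beta(\xi)=O(\kappa)\|\xi\|_H$.*

*Proof.* (a) The projection $P$ has rank $n+1$, so $\sum_j\sigma_j\le n+1$. Balance gives $1/(2p)\le w_j\le6n$ and the stated bounds.

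(b) For types 1–3, concavity gives $\ell_j(z^*-z)\ge-1$. For type 0, use $a\arctan a\ge\frac\pi2|a|-1$ and $|\arctan a|\le\frac\pi2$. Then $\nabla\Phi(z)^T(z-z^*)=0$ yields

$$\lambda(z-z^0)^T(z-z^*)+t\big(F(z)-F(z^*)\big)\le\textstyle\sum_jw_j=O(\lambda).$$

Since $F(z)\ge F(z^*)$ and $\|z^*-z^0\|=O(1)$, the first two claims follow. For type 0, $s_j\ge w_j/t$. For the other types $\partial_\zeta s_j\ge1$, so $\partial_\zeta\Phi=0$ gives $w_j/s_j\le t+O(\lambda)$.

(c) We have $\|D_jG^{-1/2}\|_F^2/s_j^2=\sigma_j/w_j^{1-\alpha}=O(1)$. For types $0,1,2,3$, the quantity $\|D_j\xi\|/s_j$ equals $|\ell_j|$, $\kappa^2|\ell_1|$, $\kappa\beta$, and $|\ell_3|$, respectively. By (8), $G\preceq O(\kappa^4)H$. Hence each of these quantities is $O(\|\xi\|_G)=O(\kappa^2)\|\xi\|_H$. ∎

**Lemma 4** (Newton's method). *Let $z$ and $H$ be the center and Hessian of a balanced pair. Suppose that $\varrho=\kappa^2\|\xi\|_H+\|\Delta\|_\infty+|\tau'-\tau|$ is below a small absolute constant. Then $z+\xi\in\Omega$ and*

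$$(1-O(\varrho))H\preceq\nabla^2\Phi(z+\xi;u+\Delta,\tau')\preceq(1+O(\varrho))H.$$

*Consequently, a Newton step on $\Phi(\cdot\,;u,\tau)$ from $z+\xi$ leaves an error of $H$-norm $O(\kappa^2\|\xi\|_H^2)$.*

*Proof.* By (6) and Lemma 3(c), all the $s_j$ change by factors $1+O(\varrho)$, as do $t$ and the $w_j$. Differentiating the second identity in (6) along $\chi$ gives

$$\nabla s_3(z+\xi)^T\chi/s_3=\ell_3(\chi)+O\big(\beta(\xi)\beta(\chi)+\beta(\xi)^2|\ell_1(\chi)|\big).$$

Use (7) to view $\|\chi\|_H$ as the Euclidean norm of a vector with one block for each square. The perturbation multiplies each block by $1+O(\varrho)$. It also shifts the blocks containing $\ell_3(\chi)$ or $\hat B\chi/s_2$ by $O(\sqrt{w_2+w_3}\,\beta(\xi)\kappa\|\chi\|_H)$. By (8), these shifts have total norm $O(\kappa\|\xi\|_H\|\chi\|_H)$. This proves the first claim. The second follows because the Newton error is

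$$\nabla^2\Phi(z+\xi)^{-1}\int_0^1\big(\nabla^2\Phi(z+\xi)-\nabla^2\Phi(z+a\xi)\big)\xi\,da.\qquad∎$$

**Remark 2** (Finite precision). Consider balanced pairs with $\tau_0\le\tau\le\tau_N$, and points in the neighborhood of Lemma 4. There the quantities $w_j^{\pm1}$, $s_j^{\pm1}$, $\|D_j\|_F^{\pm1}$, $\|H^{\pm1}\|$, and $\|G^{\pm1}\|$ are all at most $2^{O(L)}$. For $D_j$, this uses $\partial_\zeta s_j\ge1$ and $\|\hat B\|\ge\|B\|/2$. Whenever (4) holds for $P_j$, the argument of the logarithm in $Z_{I,j}$ is also at least $2^{-O(L)}$. Every evaluated expression is therefore locally $2^{O(L)}$-Lipschitz, and $O(L)$-bit arithmetic gives any prescribed accuracy $2^{-O(L)}$. We call such errors *negligible*. They do not accumulate, because Newton's method recenters at each iteration and (3) is defined from the stored records.

Both $H$ and $G$ dominate $I$, and both are sums of outer products $aa^T$ in which each $a$ is computable by a single agent. Round each $a$ deterministically and rescale. This gives an integer matrix $K\succeq0$ that is the same in every cycle of a solve, and one cycle computes an exact product with $K$. Since $Q(I+QK)^{-1}=(K+I/Q)^{-1}$, Lemma 2 with $Q=2^{O(L)}$ solves a system in $H$ or $G$ in $O(n)$ cycles with negligible error.

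The main step is to show that the weight update is a contraction, even though the center moves with the weights. Define

$$S(u,\tau,\nu)=\tfrac12u+\tfrac12\ln\big(1/p+\sigma(u,\tau)e^\nu\big),\qquad[\![\Delta]\!]_u=\|\Delta\|_\infty+\kappa^3\|\Delta\|_w.$$

**Lemma 5** (Contraction). *Let $(u,\tau)$ be balanced, and let $\|\nu\|_\infty\le1/\kappa$. Dots denote derivatives, with $z=z(u,\tau)$.*

*(a) Along a direction $\Delta$ in $u$, we have $[\![\dot S]\!]_u\le(1-\alpha/20)[\![\Delta]\!]_u$ and $\|\dot z\|_H+\|\dot P\|_F=O(\|\Delta\|_w)$.*

*(b) With respect to $\tau$, we have $[\![\dot S]\!]_u=O(\kappa^3\sqrt\lambda)$ and $\|\dot z\|_H+\|\dot P\|_F=O(\sqrt\lambda)$.*

*Proof.* (a) *The center and the factors $g_j$.* Differentiating $\nabla\Phi=0$ gives $\xi^TH\dot z=\sum_jw_j\theta_j\Delta_j\ell_j(\xi)$ for every $\xi$. Write $\ell_j=\ell_j(\dot z)$. By (8),

$$\textstyle\sum_jw_j\ell_j^2\le\|\dot z\|_H^2=\sum_jw_j\theta_j\Delta_j\ell_j,\qquad\text{so}\qquad\|\dot z\|_H\le\|\Delta\|_w.\tag{9}$$

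Let $\varphi_j=\dot g_j/g_j$. For all four types,

$$\varphi_j=E_j-\alpha\Delta_j,\qquad E_j=(2\theta_j^2-1)\Delta_j-2\theta_j\ell_j=-\Delta_j+2\theta_j(\theta_j\Delta_j-\ell_j).$$

Since $|\theta_j|\le1$, we have $E_j^2\le\Delta_j^2+4(\ell_j^2-\theta_j\Delta_j\ell_j)$. Summing and using (9),

$$\|E\|_w\le\|\Delta\|_w.\tag{10}$$

*The matrices $D_j$.* Put $U=CG^{-1/2}$. Let $\Theta$ have blocks $\Theta_j=\sqrt{g_j}\dot D_jG^{-1/2}$ and a zero block in the position of $\sqrt\lambda I$. Only types 2 and 3 contribute, and (6) gives

$$\dot D_2=-\tfrac\kappa v(\hat B\dot z)\nabla v^T,\qquad\dot D_3=-\tfrac2v(\hat B\dot z)^T\hat B.$$

By Lemma 3(c), $\|\nabla v^TG^{-1/2}\|=O(v/\kappa^2)$ and $\|\hat BG^{-1/2}\|_F=O(s_2/\kappa)$. Hence $\|\Theta_j\|_F=O(\sqrt{w_j}\,\beta(\dot z)/\kappa)$ for both types. The factor $1/\kappa$ is the purpose of the three scales in Definition 1. By (8) and Lemma 3(c),

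$$\|\Theta\|_F=O(\|\dot z\|_H/\kappa),\qquad\|\Theta_j\|_F=O(\sqrt{w_j}\|\dot z\|_H).\tag{11}$$

*The scores.* Let $\Pi_{ij}=\|U_iU_j^T\|_F^2$. Differentiation gives

$$\dot\sigma=(\operatorname{diag}\sigma-\Pi)\varphi+\varsigma,\qquad\varsigma_j=2\big\langle((I-P)\Theta)_j,U_j\big\rangle.$$

The matrix $\Pi$ is the Gram matrix of the matrices $U_j^TU_j$. Its entries are nonnegative, and row $j$ sums to at most $\sigma_j$. Therefore $0\preceq\Pi\preceq\operatorname{diag}\sigma$, and

$$|(\Pi\varphi)_j|\le\sigma_j\big\|\textstyle\sum_i\varphi_iU_i^TU_i\big\|_F\le\sigma_j\|\varphi\|_\sigma.\tag{12}$$

The Cauchy–Schwarz inequality gives

$$\textstyle\sum_j\varsigma_j^2/\sigma_j\le4\|\Theta\|_F^2,\qquad|\varsigma_j|\le2\sqrt{\sigma_j}\|\Theta_j\|_F+2\sigma_j\|\Theta\|_F.\tag{13}$$

The derivative $\dot P$ is $(I-P)\dot CG^{-1/2}U^T$ plus its transpose. Thus $\|\dot P\|_F\le\|\varphi\|_\sigma+2\|\Theta\|_F=O(\|\Delta\|_w)$.

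*The weighted norm.* Put $\mu_j=\sigma_j+e^{-\nu_j}/p$, so that $\mu_j=(1+O(1/\kappa))w_j$. The operator $\mathcal L=(\operatorname{diag}\mu)^{-1}(\operatorname{diag}\sigma-\Pi)$ is self-adjoint in the $\mu$-weighted inner product, with spectrum in $[0,1]$. We have

$$2\dot S=(I-\alpha\mathcal L)\Delta+\mathcal LE+\varsigma/\mu.\tag{14}$$

Normalize $\|\Delta\|_\mu=1$, and put $a=\langle\Delta,\mathcal L\Delta\rangle_\mu\in[0,1]$. Then $\|(I-\alpha\mathcal L)\Delta\|_\mu^2\le1-\alpha a$ and $\|\mathcal L(I-\alpha\mathcal L)\Delta\|_\mu\le\sqrt a$. By (10),

$$\|(I-\alpha\mathcal L)\Delta+\mathcal LE\|_\mu^2\le2-\alpha a+2\sqrt a+O(1/\kappa)\le4-\alpha+O(1/\kappa).$$

By (9), (11), and (13), $\|\varsigma/\mu\|_\mu=O(1/\kappa)$. Hence, for every $\Delta$,

$$\|\dot S\|_w\le\big(1-\alpha/8+O(1/\kappa)\big)\|\Delta\|_w.$$

*The maximum norm.* Lemma 3(c) and (9)–(14) give

$$2\dot S_j=\Big(1+\frac{\sigma_j}{\mu_j}(2\theta_j^2-1-\alpha)\Big)\Delta_j+O(\kappa^2)\|\Delta\|_w.$$

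The coefficient of $\Delta_j$ lies in $[-\alpha,2-\alpha]$. Thus $\|\dot S\|_\infty\le(1-\alpha/2)\|\Delta\|_\infty+O(\kappa^2)\|\Delta\|_w$. Add $\kappa^3$ times the weighted bound, and use $1/\kappa=\alpha/\kappa_0$.

(b) Differentiating $\nabla\Phi=0$ in $\tau$, and then using $\nabla\Phi=0$ again, gives

$$\xi^TH\dot z=\lambda(z-z^0)^T\xi-\textstyle\sum_jw_j\theta_j\ell_j(\xi).$$

By (8) and Lemma 3, $\|\dot z\|_H=O(\sqrt\lambda)$. Now $\varphi_j=2(1-\theta_j^2)-2\theta_j\ell_j(\dot z)$, so $\|\varphi\|_w=O(\sqrt\lambda)$ and $\|\varphi\|_\infty=O(\kappa^2\sqrt\lambda)$. The bounds (11)–(13) and the formula for $\dot P$ hold for any velocity. They give the claim, since $2\dot S=\mathcal L\varphi+\varsigma/\mu$. ∎

Next we bound the estimation error. Write $P(k)$ and $\sigma(k)$ for the exact values at $(u_k,\tau_k)$. Define $\nu_k$ by $\hat g_{k,j}e^{\tilde\rho_j(k)}=\sigma_j(k)e^{\nu_{k,j}}$, so that (3) reads $u_{k+1}=S(u_k,\tau_k,\nu_k)$. Call $\Xi_I$ *accurate* if (4) holds on the span of $P_j(I^-)$ and $P_j(I^+)$ for every $j$. For $\Xi_\emptyset$, take both endpoints to be $0$.

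**Lemma 6** (Estimation error). *Suppose that, up to time $k$, the pairs are balanced, the computational errors are negligible, and $\|P(i)-P(i-1)\|_F\le1$. Suppose that all $\Xi_I$ with $I^+\le k$ are accurate. Then $\|\nu_k\|_\infty\le\kappa^{-7}$ and, if $k\ge1$, $\|\nu_k-\nu_{k-1}\|_{\sigma(k)}\le\kappa^{-7}$.*

*Proof.* Put $\rho_j=\ln(\sigma_j/g_j)$ and $V_j=P_j/\|P_j\|_F$. Up to negligible error, $Z_{I,j}(i)=\rho_j(i)+\ln\|V_j(i)\Xi_I\|_F^2$.

The increment of $\rho$ over a block is the sum of its increments over the two children. Hence $\sum_Ic_I(k)(\rho(I^+)-\rho(I^-))$ telescopes over the levels. At level $0$, $\bar c_I(k)$ is the indicator of $I^+\le k$, and at level $\Lambda$ it vanishes. The sum therefore equals $\rho(k)-\rho(0)$. Up to negligible error,

$$\nu_k=d_\emptyset+\sum_Ic_I(k)d_I,\qquad d_{I,j}=\ln\frac{\|V_j(I^+)\Xi_I\|_F^2}{\|V_j(I^-)\Xi_I\|_F^2},$$

where $d_\emptyset$ does not depend on $k$ and $\|d_\emptyset\|_\infty\le2\delta$.

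The quadratic form in (4) has operator norm at most $\delta$ on the span. Hence

$$|d_{I,j}|\le4\delta\|V_j(I^+)-V_j(I^-)\|_F\le8\delta.$$

By (2), only $O(1)$ blocks per level contribute, so $\|\nu_k\|_\infty=O(\delta\Lambda)$.

For any $i\le k$, normalization gives $\sqrt{\sigma_j(k)}\,\|V_j(i)-V_j(k)\|_F\le2\|P_j(i)-P_j(k)\|_F$. If $c_I(k)\ne c_I(k-1)$, both endpoints of $I$ lie in $[k-4|I|,k]$. For such a block,

$$\|d_I\|_{\sigma(k)}\le8\delta\big(\|P(I^+)-P(k)\|_F+\|P(I^-)-P(k)\|_F\big)=O(\delta|I|).$$

Its coefficient changes by at most $1/|I|$. Summing gives $\|\nu_k-\nu_{k-1}\|_{\sigma(k)}=O(\delta\Lambda)$. Finally, $\delta\Lambda=\kappa^{-8}$. ∎

**Proposition 1** (Invariants of Algorithm 1). *Take $\omega=\Theta(\log(npL))$ sufficiently large in Lemmas 1 and 2. With probability at least $0.99$, the following hold for all $k\le N$: the pair $(u_k,\tau_k)$ is balanced, $\hat z_k$ approximates its center with negligible error, and $[\![u_{k+1}-u_k]\!]_{u_k}\le\kappa^{-2}$.*

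*Proof.* First suppose that all solves succeed and all sketch matrices are accurate. We use induction on $k$, carrying the hypotheses of Lemma 6 along.

*Initial step.* At $k=0$ the weights sum to $1$ and $t=1/p$. On $\|z-z^0\|\le1/4$, all slacks are at least $1$, and the gradient and Hessian of $\Phi-\frac\lambda2\|z-z^0\|^2$ are $O(1)$. The center is therefore within $O(1/\lambda)$ of $z^0$, which is $O(\kappa^{-5})$ in the $H$-norm. Since $G\succeq\lambda I$ and $\|D_j\|_F^2=O(\kappa^4n)$, we have $p\sigma_j=O(\kappa^{-6})$. Thus the pair is balanced, and Lemma 4 shows that Newton's method converges quadratically. Lemma 6 then gives

$$[\![u_1-u_0]\!]_{u_0}=\tfrac12[\![\ln(1+p\sigma e^{\nu_0})]\!]_{u_0}=O(\kappa^{-3}).$$

*Inductive step.* Move linearly from $(u_k,\tau_k)$ to $(u_{k+1},\tau_{k+1})$ in unit time. Along the way, the norms $[\![\cdot]\!]_u$ change by factors $1+O(\kappa^{-2})$. Initially $\|S(u,\tau,0)-u\|_\infty\le\kappa^{-2}+\kappa^{-7}$. While the pair is balanced, Lemma 5 shows that this residual changes at rate $O(\kappa^{-2})$. It cannot reach $1/(2\kappa)$, so the whole segment is balanced.

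Lemma 5 now gives $\|\dot z\|_H+\|\dot P\|_F=O(\kappa^{-5})$ on the segment. Hence $\|P(k+1)-P(k)\|_F\le1$. Follow the centers backwards from the new one. While they stay in its neighborhood from Lemma 4, their Hessians are comparable to the new Hessian. Their distance from the new center is thus $O(\kappa^{-5})$ in its $H$-norm, and they never leave the neighborhood. Consequently, $O(\log L)$ Newton steps from $\hat z_k$ give negligible error, and Lemma 6 applies at time $k+1$.

Integrating Lemma 5 with $\nu=\nu_k$ gives

$$[\![S(u_{k+1},\tau_{k+1},\nu_k)-u_{k+1}]\!]_{u_{k+1}}\le(1-\alpha/20)\kappa^{-2}+O(\kappa^{-4}).$$

Since $\partial S_j/\partial\nu_j=\sigma_j/(2\mu_j)$, Lemma 6 shows that replacing $\nu_k$ by $\nu_{k+1}$ adds $O(\kappa^{-4})$. As $\alpha\kappa^{-2}=\kappa_0\kappa^{-3}$, the total is at most $\kappa^{-2}$. This completes the induction.

*Probability.* Consider the ideal run, in which each solve returns its deterministic successful output. By (2), $P(I^-)$ and $P(I^+)$ depend only on sketch matrices of blocks that end before $I^+$, and on $\Xi_\emptyset$. They are therefore independent of $\Xi_I$. Also $P(0)$ is deterministic. At most $2N$ blocks end by time $N$. By Lemma 1, a first inaccurate sketch occurs with probability at most $3p(2N+1)2^{-\omega}$. The actual run agrees with the ideal one until a solve fails, and there are $\tilde O(N)$ solves. Lemma 2 and a union bound finish the proof. ∎

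**Theorem 1** (Suboptimality, infeasibility, and memory). *Let Assumption 1 hold. With probability at least $0.99$, Algorithm 1 returns $\bar x\in X$ such that*

*(a) $f(\bar x)-f^*\le\varepsilon$;*

*(b) $h_i(\bar x)\le\varepsilon$ and $\|A_i\bar x-b_i\|_\infty\le\varepsilon$ for all $i$, and $\bar x^{(l)}\ge-\varepsilon$ for all $l\in J$.*

*It uses $\tilde O(n^{3/2}L)$ cycles and $\tilde O(nL^2)$ bits of memory.*

*Proof.* By Proposition 1 and Lemma 3(b), the last center $z=(x,\zeta)$ satisfies $F(z)\le F(z^*)+O(\eta^2/\kappa)\le\eta f^*+\eta^2$. By (1), $f(x)\le f^*+\eta$ and $\phi(x)\le3\eta$. In particular $\|x\|\le1+3\eta$, so $\bar x\in X$ and $\|\bar x-x\|\le5\eta$. Both $f$ and $\phi$ are $2$-Lipschitz on the ball of radius $2$. This proves (a) and (b).

Each of the $\tilde O(\sqrt nL)$ iterations uses $O(\log L)$ Newton systems and $O(\Lambda)$ sketches, and each sketch has $\tilde O(1)$ columns. A right-hand side is summed in one cycle. By Remark 2, a solve takes $O(n)$ cycles and $\tilde O(nL)$ bits.

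At level $l$, the token keeps $O(1+R/2^l)$ blocks. It therefore holds $O(R+\Lambda)=\tilde O(L)$ sketches, seeds, and centers, each of $\tilde O(nL)$ bits. An agent processes its pieces one at a time and reads each matrix row by row, so its scratch space obeys the same bound. ∎

**Remark 3.** The algorithm solves $\tilde O(\sqrt nL)$ linear systems of order $n+1$. This extends the $\sqrt n$ bound of [7] from linear to second-order cone constraints.

**Remark 4.** Two further classes follow by piecewise linear approximation. A Lipschitz convex loss of one linear form, such as the logistic loss, is uniformly approximated by an affine function plus absolute values. A Lipschitz convex constraint function of a fixed number of linear forms is approximated from below by a maximum of affine functions. For polynomially bounded Lipschitz constants, both give $p=\mathrm{poly}(mn/\varepsilon)$. The bounds become $n^{3/2}\,\mathrm{polylog}(mn/\varepsilon)$ cycles and $n\,\mathrm{polylog}(mn/\varepsilon)$ bits.

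## IV. Application to Support Vector Machines

The test problem of [2] is the soft-margin support vector machine. For $M$ samples $(a_j,y_j)\in\mathbb R^n\times\{\pm1\}$ and a penalty $c>0$, it is

$$\min_{x,b}\ \tfrac12\|x\|^2+c\sum_{j=1}^M\max\{0,\,1-y_j(a_j^Tx+b)\}.$$

The formulation in [2] has one slack variable per sample, so its iterate has $n+1+M$ coordinates. Here $\max\{0,r\}=(r+|r|)/2$ gives the form of Assumption 1(a) with $n+1$ variables. Some solution satisfies $\|x\|^2\le2cM$ and $|b|\le1+\|x\|\max_j\|a_j\|$, so the problem can be rescaled to the unit ball.

Suppose that the data have $O(\log(nM/\varepsilon))$ bits per entry, and treat each sample as an agent. A cycle is then one sequential pass over the data. Theorem 1 gives an $\varepsilon$-optimal classifier in $n^{3/2}\,\mathrm{polylog}(nM/\varepsilon)$ passes with $n\,\mathrm{polylog}(nM/\varepsilon)$ bits. The same bounds hold for LPs with $M$ constraints and a polynomially bounded solution. We report no experiments, because the logarithmic factors in the analysis are too large for the stated parameters to be practical.

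## V. Concluding Remarks

For second-order cone instances of (P), linear convergence is compatible with the resources of an incremental gradient method: a directed cycle, agents without state, and total memory within logarithmic factors of one vector. The number of agents and constraints enters only through logarithms, and no constraint qualification is needed.

The result has two limits. It uses the explicit form of the constraints, so it does not cover every black-box instance allowed in [2]. We also do not prove that the exponent $3/2$ is optimal. Determining that exponent, and treating semidefinite constraints, remain open.
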